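# Unique Factorization of Causal Processes: Learning Every Unit's Graph from a Single Aggregate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery is often applied to sums or averages over units, such as matches, cells or firms, although the mechanisms of interest act within each unit. Aggregation destroys the conditional independences and additive-noise structure that discovery methods use. We prove that it need not destroy the causal information. For two broad classes of nonlinear additive noise models, the law of a sum of independent units factors uniquely into indecomposable causal models. When each unit is indecomposable, the aggregate alone determines the number of units and the graph and mechanisms of every one of them, even if their causal orders conflict. The first class is nonparametric: it contains all bounded continuous mechanisms that stop responding above some input level, and we characterize observational equivalence in it exactly. The second consists of piecewise affine mechanisms, including unbounded ReLU networks. For the first class, we also show that time-varying unit-level graphs can be estimated consistently from one locally stationary trajectory of the aggregate. No faithfulness, equal-variance or non-Gaussianity assumption is needed.

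## 1 Introduction

Many causal questions concern individual units but are studied with aggregated data. A recent example is the study of home field advantage by Qi, Cai, Hu and Shen (2025). Their method, DYNAMO, learns a time-varying directed acyclic graph (DAG) from a locally stationary process. Its theory concerns one causal process, whereas the series analyzed is a signed average of 38 football matches. The scientific question presumes that these matches do not all follow the same mechanism.

This raises a basic problem: **does the law of a sum of different causal processes determine the processes?** There are three obstacles. First, a sum of nonlinear additive noise models is generally not an additive noise model. Second, the units may have conflicting causal orders, so that no single DAG is correct. Third, convolution has no unique factorization in general. If the units were identically distributed and their number known, one could take a root of the moment generating function. For heterogeneous units this is unavailable.

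*Literature on causal discovery:* Nonlinear additive noise models are identifiable under mild conditions when the unit itself is observed (Hoyer et al., 2009; Peters et al., 2014). Kivva et al. (2022) prove identifiability for a single piecewise affine generative model. For aggregates, Chu et al. (2003) show that conditional independences can be lost. Fan et al. (2024) and Luo et al. (2026) study when an aggregate retains the causal structure of the underlying model. We instead recover the summands from an aggregate that has lost this structure.

*Literature on disaggregation:* For linear autoregressions, aggregate dynamics reveal moments of the unit-level coefficients (Lewbel, 1994). Overcomplete independent component analysis identifies the directions of non-Gaussian shocks (Eriksson and Koivunen, 2004), but does not group them into units. Fishman et al. (2026, Theorem B.10) recover heterogeneous count distributions from their sum by assuming that the family is additively identifiable. We prove such a property for nonlinear causal models.

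*Literature on factorization:* The arithmetic of probability laws is classical (Linnik and Ostrovskii, 1977; see also Grünbaum, 1976). The idea that irreducibility of a multivariate transform permits blind deconvolution comes from imaging (Lane and Bates, 1987). Our proofs also draw on factorization of exponential sums (Ritt, 1927), identification at infinity (Chamberlain, 1986) and iterated integrals (Chen, 1977).

*Our methodological contributions:* We place the moment generating functions of causal models in explicit unique factorization domains and show that algebraic factorization corresponds to causal decomposition. We also show that exponential tilting of the observed aggregate acts as a simultaneous intervention on all hidden units. This carries the result over to stationary and locally stationary processes.

*Main findings and impact:* Theorem 1 states exactly what an aggregate reveals in a nonparametric class, with no exceptional set. Theorem 2 proves unique factorization for piecewise affine models. Theorems 3 and 4 give identifiability and consistency from one trajectory. To our knowledge, these are the first results that identify different nonlinear causal graphs from the law of their sum.

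## 2 Motivating Data

For each team and minute $t$, Qi et al. (2025, Appendix D) form
$$S_t=\frac1{19}\sum_{m\text{ home}}x_t^{(m)}-\frac1{19}\sum_{m\text{ away}}x_t^{(m)},$$
where $x_t^{(m)}$ records passes, shots, fouls, expected goals and other statistics in match $m$. Bulk gene expression and macroeconomic totals have the same form with positive weights.

Multiplying an additive noise model by $c\neq0$ replaces each mechanism $f$ by $cf(\cdot/c)$ and preserves its graph. We therefore absorb the weights, which may be unknown, into the units. All assumptions below refer to the weighted units.

## 3 Method

### 3.1 Model

There are $N$ units, with $N$ unknown. Each starts from fixed initial values and follows
$$x_t^{(m)}=f_t^{(m)}\big(x_t^{(m)},Y_{t-1}^{(m)}\big)+\varepsilon_t^{(m)}\in\mathbb R^d,\qquad Y_{t-1}=(x_{t-1},\dots,x_{t-L}). \tag{1}$$
We observe only $S_t=\sum_m x_t^{(m)}$. Stacking $T$ time points gives a model on $p=dT$ nodes,
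$$X_j^{(m)}=f_j^{(m)}(X^{(m)})+\varepsilon_j^{(m)},\qquad S=\sum_{m=1}^N X^{(m)}. \tag{2}$$
This covers static data and arbitrary time variation. The parents of $j$ are the variables on which $f_j$ actually depends. A *sink* is a node without children.

**Assumption 1 (Independent Acyclic Units).** Each unit has continuous mechanisms and an acyclic graph. All noise variables are independent, with mean zero, positive continuous densities and everywhere finite moment generating functions.

**Assumption 2 (Ceiling).** There are $B,R<\infty$ such that $|f_j^{(m)}|\le B$ and $f_j^{(m)}(x)=f_j^{(m)}(x\wedge R)$, with the minimum taken coordinatewise.

**Assumption 3 (Noise).** For each node $j$, $\log E\exp(u\varepsilon_j^{(m)})=a_{mj}\kappa_j(u)$, where the *shares* $a_{mj}>0$ satisfy $\sum_m a_{mj}=1$.

None of $B,R,\kappa_j,a_{mj}$ is known. Assumption 3 allows Gaussian noise with arbitrary unit-specific variances. It also allows any noise laws, subject to Assumption 1, that vary across nodes but are shared across units.

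We write $\infty$ for any input above the ceiling. Individual means cannot be recovered from a sum, so we *center* each unit by replacing $X$ with $X-f(\infty)$. Then $f(\infty)=0$ and $S=b+\sum_m X^{(m)}$ for some vector $b$. Solving the equations of a unit gives $X=\varepsilon+H(\varepsilon)$, with $H$ bounded and continuous.

**Definition 1 (Components).** Two non-sinks $i,j$ of a unit *interact* if the mixed second difference of $H$ in coordinates $i,j$ is not identically zero. Each connected component $J$ of this relation defines a *component* of the unit, consisting of the centered mechanisms $f(x_J,\infty)$ and the shares at the nodes of $J$. A unit is *connected* if it has exactly one component.

Call the ceilings *sharp* if, for every edge $j\to k$, the least $r$ such that $f_k$ is constant in $x_j$ on $[r,\infty)$ is finite and does not depend on the other arguments. This holds for every additive mechanism satisfying Assumption 2. It also holds for $g(\sum_j w_j(x_j\wedge R))$ with $g$ bounded, continuous and strictly monotone. The tanh-plus-sigmoid model of Qi et al., with capped inputs, has this form.

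**Proposition 1 (Connectedness).** *A unit with sharp ceilings is connected if its non-sinks induce a nonempty connected subgraph, ignoring directions.*

### 3.2 Stationary Approximation

For estimation from one trajectory we use local stationarity (Dahlhaus et al., 2019). Fix $B$ and $R$. Let $\Theta$ consist of all collections of between $1$ and $B$ time-invariant units (1) that satisfy Assumptions 1 and 2, have $B$-Lipschitz mechanisms, and have Gaussian noise with standard deviations in $[1/B,B]$. By Arzelà–Ascoli, and because there are finitely many causal orders, $\Theta$ is compact under locally uniform convergence.

**Assumption 4 (Local Stationarity).** The $N$ units evolve at time $t$ with parameter $\theta(t/T)\in\Theta$, and $\theta$ is continuous at $\tau\in(0,1)$ in the supremum norm. The kernel $K$ is a Lipschitz density supported on $[-1,1]$, and $h\to0$ with $Th\to\infty$.

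For a block length $n$, define
$$\hat\chi_\tau(\xi)=\frac{\sum_l K\big((l/T-\tau)/h\big)\exp\{\mathrm i\,\xi\cdot(S_l,\dots,S_{l+n-1})\}}{\sum_l K\big((l/T-\tau)/h\big)}.$$

**Proposition 2 (Stationary Approximation).**

1. *A time-invariant unit satisfying Assumptions 1 and 2 has a unique stationary law.*
2. *Let $\chi_\vartheta$ be the characteristic function of $n$ consecutive values of the stationary aggregate. For each $\xi$, $\chi_\vartheta(\xi)$ is continuous in $\vartheta\in\Theta$.*
3. *Under Assumption 4, $\sup_\xi E|\hat\chi_\tau(\xi)-\chi_{\theta(\tau)}(\xi)|^2\to0$.*

### 3.3 Local Minimum-Distance Method

We keep the kernel localization of DYNAMO but fit the law of the aggregate through its characteristic function, as in Feuerverger and McDunnough (1981):
$$\hat\theta(\tau)\in\arg\min_{\vartheta\in\Theta}\int|\hat\chi_\tau(\xi)-\chi_\vartheta(\xi)|^2e^{-|\xi|^2}d\xi. \tag{3}$$

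For centered mechanisms, the *strength* of $i\to j$ is $E|f_j(Z)-f_j(Z^{i})|$. Here $Z$ is standard normal and $Z^i$ replaces its $i$th entry by $\infty$. The strength is positive exactly when the edge is present.

### 3.4 Theoretical Analysis

**Theorem 1 (Unique Factorization).** *Two aggregates satisfying Assumptions 1–3 have the same law if and only if they have the same $b$, the same $\kappa_1,\dots,\kappa_p$, and the same multiset of components.*

*In particular, among aggregates of connected units, the law of $S$ determines $N$ and, up to relabeling, the DAG and centered mechanisms of every unit.*

The proof attaches to each unit a polynomial whose coefficients are Laplace transforms. Its irreducible factors are the components, and distinct components remain coprime when their noise levels differ.

A ceiling is not the only source of uniqueness. Call a unit *piecewise affine* if it satisfies Assumption 1 with Gaussian noise and its mechanisms are affine on finitely many polyhedra. This includes ReLU networks of any depth. Write $X=F(Z)$ with $Z$ standard normal.

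- The unit is *inseparable* if $F$ is not affine and is not of the form $F_1(\Pi z)+F_2(z-\Pi z)$, with $\Pi$ an orthogonal projection and both summands non-affine.
- It is *cornered* if no mechanism has a constant partial derivative in one of its parents, and the region of some affine piece of $F$ is a convex polyhedron whose lineality space is spanned by the sink coordinates.

**Theorem 2 (Unique Factorization without Ceilings).** *Suppose two sums of independent, inseparable, piecewise affine units have the same law, possibly after adding an independent Gaussian vector to each.*

1. *They have the same number of units. After relabeling, the moment generating functions of corresponding units differ by a factor $e^{Q}$, with $Q$ a polynomial of degree at most two.*
2. *If all units are cornered, corresponding units have the same DAG and, after translation, the same mechanisms.*

**Proposition 3 (ReLU Networks).** *Fix Gaussian noise variances and a DAG whose non-sinks induce a nonempty connected subgraph. Give each non-root a one-hidden-layer ReLU network with width at least its in-degree. For Lebesgue-almost all weights and biases, the unit is inseparable and cornered.*

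We now return to a single trajectory. Call a unit *active* if it has an edge.

**Assumption 5 (Connected Dynamics).** There is $k>L$ such that, for each active unit, the model for $(x_1,\dots,x_k)$ started from $Y_0=\infty$ is connected and has more than $dk/2$ non-sinks.

By Proposition 1, this holds with $k=L+2$ if the ceilings are sharp, each variable has its own first lag as a parent, and the graph on the $d$ variables obtained by ignoring lags is connected.

**Theorem 3 (Identifiability).** *Let a stationary aggregate satisfy Assumptions 1–3 and 5. Let a second stationary aggregate satisfy only Assumptions 1–3. If their blocks of length $k+L$ have the same law, then they have the same number of active units. After relabeling, these have the same centered mechanisms and the same instantaneous and lagged graphs.*

**Theorem 4 (Consistency).** *Suppose Assumption 4 holds, $\theta(\tau)$ satisfies Assumption 5, and $n\ge k+L$. After relabeling, the centered mechanisms of $\hat\theta(\tau)$ converge in probability, locally uniformly, to those of the active units of $\theta(\tau)$. Any surplus mechanisms converge to zero.*

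*Thresholding at any fixed positive level below the smallest true edge strength recovers the multiset of nonempty unit-level graphs at time $\tau$ with probability tending to one.*

All proofs are in Appendix A.

## 4 Examples

**Opposite directions.** Under Assumptions 1–3, let one unit have graph $1\to2$ and another $2\to1$. Both are connected. By Theorem 1, no single unit in the class has the law of their sum, and both mechanisms are identified.

**Connectedness cannot be dropped.** Take two units with identical noise laws, roots $X_1,X_2$, and $X_3=g_m(X_1)+h_m(X_2)+\varepsilon_3$. Exchanging $h_1$ and $h_2$ leaves the aggregate law unchanged. The four components are identified, but their pairing is not.

**Nonlinearity alone is insufficient.** Let $X_1^{(m)}=\sigma_mZ_m$ and $X_2^{(m)}=(X_1^{(m)}/\sigma_m)^2+\varepsilon^{(m)}$ for $m=1,2$. The aggregate is
$$\big(\sigma_1Z_1+\sigma_2Z_2,\;Z_1^2+Z_2^2+\varepsilon^{(1)}+\varepsilon^{(2)}\big).$$
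By rotation invariance, its law depends on $(\sigma_1,\sigma_2)$ only through $\sigma_1^2+\sigma_2^2$. So unique factorization fails for quadratic mechanisms.

## 5 Implications for Home Field Advantage

Suppose the matches are independent, with home matches sharing one time-varying mechanism and away matches another. Gaussian noise and bounded mechanisms with inputs clipped on both sides satisfy Assumptions 2 and 3 for either sign of the weight. Under Assumptions 4 and 5, the difference series then determines both graphs at each time, and hence the edges on which they differ. It still determines the collection of graphs if all 38 matches differ.

The series does not reveal which graph is the home graph, because $f$ with a negative weight is indistinguishable from $x\mapsto-f(-x)$ with a positive weight. Assigning labels requires side information.

## 6 Conclusion

In two large classes, indecomposable nonlinear causal models behave like primes under convolution. An aggregate can therefore identify its units' causal structures even when no additive noise model fits the aggregate itself. Two natural next problems are the optimal sample size as a function of $N$, and unique factorization for smooth mechanisms that saturate only asymptotically.

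## Appendix A: Technical Proofs

In A.1 and A.2 all units are centered. For a node set $J$, let $X^J$ be the unit with mechanisms $f(x_J,\infty)$. Then $X^J=\varepsilon+H^J(\varepsilon)$, where $H^J(e)=H(e_J,\infty)$.

### A.1 Proof of Proposition 1

Let $i\to j$ join two non-sinks, and let $k$ be a child of $j$. By sharpness, $u(e_i)=f_j(e_i,\infty)$ is nonconstant. We have
$$H_k^{\{i,j\}}(e)=f_k\big(e_i,\;e_j+u(e_i),\;\infty\big).$$
As a function of $e_j$, this becomes constant exactly at $r-u(e_i)$, where $r$ is the ceiling of $j\to k$. If $i$ and $j$ did not interact, that point would not depend on $e_i$. Thus adjacent non-sinks interact. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $H,H'$ be bounded and continuous, with each coordinate depending only on earlier coordinates in a common order. If $\varepsilon+H(\varepsilon)$ and $\varepsilon+H'(\varepsilon)$ have the same law, then $H=H'$.*

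*Proof.* Suppose the first $j-1$ coordinates agree. They define a homeomorphism of $\mathbb R^{j-1}$. Conditioning the $j$th coordinate on them and taking means gives $H_j=H_j'$ almost surely. Continuity and full support give equality everywhere. ∎

Let $\mathcal D$ be the ring of functions $s\mapsto\int e^{s\cdot x}\lambda(dx)$ on $[0,\infty)^p$, where $\lambda$ is a finite signed measure supported in some $(-\infty,C]^p$. These functions are continuous, and analytic in the interior, so $\mathcal D$ is a domain. Let $\mathbb K$ be its fraction field.

Call a function of $u$ *negligible* if it is $O(e^{-cu})$ as $u\to+\infty$ for every $c$. Since the noise is unbounded above, every positive power of $y_j=e^{-\kappa_j(s_j)}$ is negligible in $s_j$.

**Lemma 2.** *(a) A negligible one-variable element of $\mathcal D$ is zero. (b) The functions $y^a=\prod_jy_j^{a_j}$, $a\in\mathbb R^p$, are linearly independent over $\mathcal D$.*

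*Proof.* (a) The function $g(z)=\int e^{z(x-C)}\lambda(dx)$ is bounded by $\|\lambda\|$ on $\operatorname{Re}z\ge0$. For each $c>0$, $e^{cz}g(z)$ has exponential type and is bounded on the imaginary and positive real axes. Apply Phragmén–Lindelöf in the two quadrants and then in the half-plane. This gives $|e^{cz}g(z)|\le\|\lambda\|$. Let $c\to\infty$.

(b) In a relation, fix $s_2,\dots,s_p$ and group terms by $a_1$. The coefficient of the smallest power of $y_1$ is negligible, so it vanishes by (a). The other coefficients vanish in turn. Repeat with each remaining coordinate. ∎

For one unit, put $\psi_j(u)=Ee^{u\varepsilon_j}$ and define
$$\Lambda_I(s)=E\Big[e^{s_I\cdot\varepsilon_I}\sum_{J\subseteq I}(-1)^{|I\setminus J|}e^{s\cdot H^J(\varepsilon)}\Big],\qquad P(w)=\sum_I\Lambda_I\prod_{i\in I}w_i.$$
If $\varepsilon_i$ exceeds a large enough constant for some $i\in I$, the terms for $J$ and $J\cup\{i\}$ cancel. Since $H$ is bounded, it follows that $\Lambda_I\in\mathcal D$. Also $\Lambda_\emptyset=1$.

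The polynomial $P^J$ of $X^J$ is obtained by setting $w_i=0$ for $i\notin J$. Möbius inversion and independence give
$$Ee^{s\cdot X^J}=\prod_j\psi_j(s_j)\cdot P^J\big(1/\psi_1(s_1),\dots,1/\psi_p(s_p)\big). \tag{4}$$

**Lemma 3.**

*(a) $P$ involves $w_i$ if and only if $i$ is a non-sink.*

*(b) Two units with the same $P$ and the same noise laws at non-sinks have the same mechanisms.*

*(c) If $J_1,\dots,J_r$ are the node sets of the components, then $P=\prod_\nu P^{J_\nu}$, and each factor is irreducible in $\mathbb K[w]$.*

*Proof.* (a) If $i$ is a sink, $H$ does not depend on $e_i$, so $\Lambda_I=0$ whenever $i\in I$. Conversely, suppose $w_i$ is absent and let $J$ be the set of all other nodes. Then (4) and Lemma 1 give $H=H^J$. Hence $f(x)=f(x_J,\infty)$, and $i$ is a sink.

(b) By (a) the sinks agree. Noise at sinks does not enter $P$, so we may give both units the same noise everywhere. They then have the same law by (4). For a sink $k$, the mechanism $f_k=E[X_k\mid X_{-k}]$ is common to both. Deleting $k$ sets $s_k=0$ in $P$, and induction finishes the proof.

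(c) Mixed differences between different components vanish, and $H(\infty)=0$. Telescoping gives $H=\sum_\nu H^{J_\nu}$. Independence then gives $\Lambda_I=\prod_\nu\Lambda_{I\cap J_\nu}$ for every set $I$ of non-sinks, which is the factorization.

Suppose a component polynomial $P^J$ has two nonconstant factors. It has degree one in each $w_j$, $j\in J$, so the factors use disjoint variable sets $I,I'$ that partition $J$. Normalizing their constant terms shows that $P^J=P^IP^{I'}$. By (4) and independence, $\varepsilon+H^J(\varepsilon)$ has the law of $\varepsilon+H^I(\varepsilon)+H^{I'}(\varepsilon)$. Lemma 1 gives $H^J=H^I+H^{I'}$. No node of $I$ then interacts with a node of $I'$, a contradiction. ∎

For a unit or component with shares $a_j$, let $\tilde P$ be $P$ evaluated at $w_j=y_j^{a_j}$. By (4) and Lemma 3,
$$Ee^{s\cdot S}=\exp\Big(b\cdot s+\sum_j\kappa_j(s_j)\Big)\prod_{\text{components}}\tilde P. \tag{5}$$
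This proves the "if" part of Theorem 1. For the converse, take two aggregates with the same law, and mark the second with primes.

**Step 1: the total noise agrees.** Let $q_j(u)=E\exp(u\sum_mH_j^{(m)})$, so that $q_j(s_j)\in\mathcal D$. Since $H_j^{(m)}$ is independent of $\varepsilon_j^{(m)}$,
$$Ee^{uS_j}=e^{b_ju+\kappa_j(u)}q_j(u).$$
Dividing (5) by the product of these marginal transforms gives
$$\prod_jq_j'(s_j)\prod\tilde P=\prod_jq_j(s_j)\prod\tilde P'.$$
Along any ray in the open orthant, each $\tilde P-1$ and $\tilde P'-1$ is negligible. Hence so is $\prod_jq_j'-\prod_jq_j$, and it vanishes by Lemma 2(a). Restricting to the axes gives $q_j=q_j'$. Therefore $b_ju+\kappa_j(u)=b_j'u+\kappa_j'(u)$. The noise has mean zero, so $b=b'$ and $\kappa_j=\kappa_j'$.

**Step 2: passage to a Laurent ring.** Let $\Gamma_j\subset\mathbb R$ be the additive group generated by the shares at node $j$ in both aggregates, and let $\Gamma=\prod_j\Gamma_j$. The group ring $\mathbb K[\Gamma]$ is a Laurent polynomial ring, hence a unique factorization domain. By Lemma 2(b), $\prod\tilde P=\prod\tilde P'$ holds in this ring. No factor is a unit of the ring. It therefore suffices to prove that two component polynomials with a common prime factor come from the same component.

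For this it is enough to show $\tilde P=\tilde P'$. That equality forces the same node set $J$, the same shares on $J$, and $P=P'$, so Lemma 3(b) applies. Call $P$ *binomial* if $P=1+\Lambda_J\prod_{j\in J}w_j$.

**Step 3: non-binomial components remain prime.** If $P$ is not binomial, then for some $i\in J$ we have $P=C+Dw_i$, with $C$ nonconstant and $C,D$ free of $w_i$. Here $C(0)=1$, and $C,D$ are coprime by Lemma 3(c).

Write $a_j=n_j\gamma_j$, where $n_j$ is a positive integer and $\gamma_j$ belongs to a basis of $\Gamma_j$. The $v_j=y_j^{\gamma_j}$ are then part of a system of Laurent variables. Let a star denote the substitution $w_j=v_j^{n_j}$, so that $\tilde P=C^*+D^*v_i^{n_i}$.

Let $\pi$ be a prime factor of $C^*$. The prime ideal $\{G:\pi\mid G^*\}$ has height one, because $\mathbb K[v]$ is finite over $\mathbb K[w]$. It is therefore generated by an irreducible factor $C_1$ of $C$. In particular, $\pi\nmid D^*$.

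Suppose $\pi^2\mid C^*$, and choose $w_j$ occurring in $C_1$. Then $\pi$ divides $v_j\,\partial C^*/\partial v_j=n_j(w_j\partial_jC)^*$, so $C_1\mid w_j\partial_jC$. This is impossible, since $C_1(0)\ne0$ and $\partial_jC$ is nonzero and free of $w_j$. Thus $\tilde P$ is primitive in $v_i$, and Eisenstein's criterion shows that it is prime.

Its exponents in $\Gamma$ are not collinear, so it cannot divide a binomial, whose Newton polytope is a segment. If it divides a non-binomial $\tilde P'$, the two are associates. Both have least exponent $0$ with coefficient $1$, so they are equal.

**Step 4: two binomials.** Suppose $1+\Lambda y^a$ and $1+\Lambda'y^{a'}$ share a prime factor. Their Newton segments are parallel. Hence $J=J'$, and $a=n\gamma$, $a'=n'\gamma$ for some $\gamma\in\Gamma$ and coprime positive integers $n,n'$. Reducing modulo the common factor gives
$$(-\Lambda)^{n'}=(-\Lambda')^{n}\quad\text{in }\mathbb K. \tag{6}$$

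For each proper subset $I$ of $J$ we have $P^I=1$, so $H^I=0$ by Lemma 1. Since $H_i$ does not depend on $e_i$, this gives $H_i^J=0$ for $i\in J$. Choose $k\notin J$ with $H_k^J\not\equiv0$. On the $k$th axis, $\Lambda$ equals
$$\ell(t)=Ee^{tH_k^J(\varepsilon)}-1.$$
This function is entire, strictly convex on $\mathbb R$, and has a zero of order one or two at the origin. The corresponding function $\bar\ell$ for $\Lambda'$ is nonzero by (6), so it has the same properties.

Comparing orders in (6), either $n=n'=1$ or, up to symmetry, $(n,n')=(1,2)$. The latter gives $\bar\ell=-\ell^2\le0$ on $\mathbb R$, which is impossible for a strictly convex function. Thus $a=a'$ and $\Lambda=\Lambda'$. ∎

### A.3 Proof of Theorem 2

Let $z\mapsto A_cz+b_c$ be the distinct affine pieces of $F$. The region $C_c$ of a piece is the union of the full-dimensional polyhedral cells on which it is used. A *wall* is a $(p-1)$-dimensional polyhedron shared by two different regions. Across a wall with unit normal $n$, continuity gives $A'-A=\alpha n^\top$ with $\alpha\neq0$.

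In a causal order, every $A_c$ is triangular with diagonal $(\sigma_1,\dots,\sigma_p)$, the noise standard deviations. Hence all $\Sigma_c=A_cA_c^\top$ have the same determinant $\delta>0$, and $\Sigma_c$ determines $A_c$ by uniqueness of the Cholesky factor. Completing the square,
$$M(s):=Ee^{s\cdot X}=\sum_ce^{Q_c(s)}\Phi_c(s),$$
$$Q_c(s)=b_c\cdot s+\tfrac12s^\top\Sigma_cs,\qquad\Phi_c(s)=\Pr(Z+A_c^\top s\in C_c).$$
The $Q_c$ are distinct.

**Step 1: a unique factorization domain.** A *letter* is a pair $a=(u_a,\beta_a)\in(\mathbb R^p\setminus\{0\})\times\mathbb R$, with one representative chosen from each pair $\pm a$. Let $\phi$ be the standard normal density. For words $\omega$, define $I_\emptyset=1$ and
$$I_{a\omega}(s)=\int_0^1(u_a\cdot s)\,\phi(t\,u_a\cdot s-\beta_a)\,I_\omega(ts)\,dt.$$
The product $I_\omega I_{\omega'}$ is the sum of $I$ over all shuffles of $\omega$ and $\omega'$ (Chen, 1977).

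Fix a finite alphabet and a finitely generated group of polynomials $Q$ of degree at most two with $Q(0)=0$, both large enough for the two aggregates. The real span $\mathcal E$ of the $e^Q$ is a Laurent polynomial ring.

**Lemma 4.** *The $I_\omega$ are linearly independent over $\mathcal E$.*

*Proof.* Restrict a supposed relation to a generic line $s=tv$. Its nonzero coefficients remain nonzero, and the functions $t\,u_a\cdot v-\beta_a$ are nonconstant and distinct up to sign. Put $g_a(t)=(u_a\cdot v)\phi(t\,u_a\cdot v-\beta_a)$. Let $\mathbb F$ be generated over $\mathbb R(t)$ by the exponentials $e^{q(t)}$, $q(0)=0$, appearing in the coefficients and in the $g_a$.

No nontrivial real combination of the $g_a$ is a derivative in $\mathbb F$. Indeed, the exponentials of a $\mathbb Z$-basis of the exponents are algebraically independent over $\mathbb R(t)$, by comparison of growth rates. Rescaling them gives automorphisms that commute with $d/dt$, under which the $g_a$ are eigenvectors with distinct characters. If a combination were a derivative, some single $g_a$ would be one. This contradicts Liouville's theorem that the Gaussian density has no elementary antiderivative (Rosenlicht, 1972).

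We finish with the argument of Deneufchâtel et al. (2011). Order words by length and then lexicographically. Choose a relation $\sum k_\omega I_\omega=0$ over $\mathbb F$ with smallest leading word $\omega_0$, normalized by $k_{\omega_0}=1$. The word $\omega_0$ is nonempty; write it as $a_0\omega_1$. Differentiating gives
$$\sum_\omega\Big(\dot k_\omega+\sum_ag_ak_{a\omega}\Big)I_\omega=0.$$
Only words smaller than $\omega_0$ appear, so all coefficients vanish. Thus $k_\omega$ is constant when $|\omega|=|\omega_0|$, and $\sum_ak_{a\omega_1}g_a=-\dot k_{\omega_1}$. This is a contradiction. ∎

Radford's (1979) theorem states that a shuffle algebra in characteristic zero is a polynomial algebra on the Lyndon words. Hence $\mathcal R=\bigoplus_\omega\mathcal EI_\omega$ is a polynomial ring over $\mathcal E$. It is a unique factorization domain whose invertible elements are the nonzero multiples of the $e^Q$.

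**Step 2: expansion of $M$.** For a convex polyhedron $C$, let $\gamma_C(v)$ be the probability that the orthogonal projection of $Z+v$ onto the affine hull of $C$ lies in $C$. The divergence theorem gives
$$\nabla\gamma_C(v)=\sum_{C'}n\,\phi(n\cdot v-\beta)\,\gamma_{C'}(v).$$
The sum is over facets $C'\subset\{n\cdot z=\beta\}$, with $n$ the inward unit normal within that affine hull. Integrating along the segment from $0$ to $A_c^\top s$ and iterating writes $\Phi_c$ as a real combination of the $I_\omega$. Thus $M\in\mathcal R$, with two properties.

- **(W1)** The letters of a word in $\Phi_c$ have $u_a=A_cn_a$, with the $n_a$ orthonormal. In particular no letter repeats, and $\Sigma_c\succeq\sum_{a\in\omega}u_au_a^\top$.
- **(W2)** The first letters of words in $\Phi_c$ are exactly the $\pm(A_cn,\beta)$ for which $\{n\cdot z=\beta\}$ contains a wall of $C_c$.

Property (W1) holds because successive normals along a flag of faces are orthonormal. For (W2), collect the words beginning with a given letter and delete that letter. The result is the Gaussian smoothing of the jump of $1_{C_c}$ across the hyperplane. It vanishes exactly when the jump vanishes almost everywhere.

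**Step 3: a factorization splits the covariances.** Suppose $M=UV$ in $\mathcal R$. Degree in each letter is additive, and $M$ has degree at most one. So $U$ and $V$ use disjoint alphabets. Writing superscripts for word coefficients, for words $\omega$ of $U$ and $\omega'$ of $V$ we have
$$M^{\omega\omega'}=M^{\omega'\omega}=U^\omega V^{\omega'}. \tag{7}$$

Grade $\mathcal R$ by the Hessian of $Q$, and let $\operatorname{Newt}$ denote the convex hull of the Hessians that occur. Since $\mathcal R$ is a domain, $\operatorname{Newt}M=\operatorname{Newt}U+\operatorname{Newt}V$. By strict concavity of $\log\det$, every point of $\operatorname{Newt}M$ has determinant at least $\delta$. Equality holds only at the $\Sigma_c$, and each of these is a vertex.

Each Jacobian $A$ of $F$ therefore has a unique splitting
$$AA^\top=\Sigma_U(A)+\Sigma_V(A)$$
into points of the two polytopes. The part of $M$ with Hessian $AA^\top$ is the product $U_AV_A$ of the corresponding parts of $U$ and $V$.

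Let $\mathcal N_U(A)=\{\pm A^{-1}u_a:a\text{ occurs in }U_A\}$, and define $\mathcal N_V(A)$ likewise. By (W1), $\mathcal N_U(A)\perp\mathcal N_V(A)$. Taking Newton polytopes in (7) and using (W1) also gives
$$\Sigma_U(A)+\Sigma_V(A')\succeq\sum_{a\in\omega\omega'}u_au_a^\top \tag{8}$$
whenever $\omega$ occurs in $U_A$ and $\omega'$ occurs in $V_{A'}$.

**Step 4: a wall changes only one factor.** Consider a wall with normal $n$ between Jacobians $A$ and $A'$. Put $u=An$ and $u'=A'n$. The matrix
$$\Sigma_0=AA^\top-uu^\top=A'A'^\top-u'u'^\top$$
is singular. The matrices $\Sigma_1=\Sigma_U(A)+\Sigma_V(A')$ and $\Sigma_2=\Sigma_U(A')+\Sigma_V(A)$ lie in $\operatorname{Newt}M$, and
$$\Sigma_1+\Sigma_2=2\Sigma_0+uu^\top+u'u'^\top.$$

By (W2), the wall contributes a letter on each side. Suppose these letters belong to different factors. By (8), one of $\Sigma_1,\Sigma_2$ dominates $uu^\top+u'u'^\top$. The other is then at most $2\Sigma_0$, contradicting positive definiteness.

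So both letters belong to the same factor, say $U$. With $\Delta=\Sigma_V(A')-\Sigma_V(A)$, inequality (8) gives $\Sigma_0\pm\Delta\succeq0$. Thus $\Delta$ vanishes on $\ker\Sigma_0$, which is spanned by $A^{-\top}n$. Consequently
$$\Delta=ADA^\top=A'DA'^\top$$
for a symmetric $D$ with $Dn=0$. Since $\Sigma_1,\Sigma_2\in\operatorname{Newt}M$, both $I+D$ and $I-D$ are positive definite with determinant at least one. Hence $\det(I-D^2)\ge1$, which forces $D=0$.

Call $(A,A')$ a *$U$-step* if $\Sigma_V(A)=\Sigma_V(A')$ and $A'-A=\alpha n^\top$ with $n\in\mathcal N_U(A)\cap\mathcal N_U(A')$. Define $V$-steps symmetrically. We have shown that every wall crossing is a step of one kind.

**Step 5: the steps commute.** A $U$-step preserves $\mathcal N_V$, because $V_A=V_{A'}$ and $A=A'$ on $n^\perp$. Likewise a $V$-step preserves $\mathcal N_U$.

Let $A'=A+\alpha n^\top$ be a $U$-step and $A''=A+\bar\alpha\bar n^\top$ a $V$-step. Then $n\perp\bar n$. The matrix $A^*=A'+A''-A$ is triangular with the same diagonal, and
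$$A^*A^{*\top}=A'A'^\top+A''A''^\top-AA^\top=\Sigma_U(A')+\Sigma_V(A'').$$
This is a point of $\operatorname{Newt}M$ with determinant $\delta$. So $A^*$ is a Jacobian of $F$, with $U_{A^*}=U_{A'}$ and $V_{A^*}=V_{A''}$. Since $A^*n=A'n$ and $A^*\bar n=A''\bar n$, the pair $(A',A^*)$ is a $V$-step and $(A^*,A'')$ is a $U$-step.

Any two Jacobians $A_1,A_2$ are joined by wall crossings. Reorder these into $V$-steps from $A_1$ to some $A_0$, followed by $U$-steps to $A_2$. Then
$$\mathcal N_U(A_1)=\mathcal N_U(A_0)\perp\mathcal N_V(A_0)=\mathcal N_V(A_2).$$

**Step 6: irreducibility.** Let $E$ be the span of all the $\mathcal N_U(A)$, with orthogonal projection $\Pi$. Every wall normal lies in $E$ or $E^\perp$. A generic line parallel to $E^\perp$ crosses only walls with normal in $E^\perp$, and derivatives along $E$ do not jump there. Therefore
$$F(z)=F(\Pi z)+F(z-\Pi z)-F(0).$$
If both $U$ and $V$ contain letters, (7) and (W2) produce walls of both kinds. Both summands are then non-affine, contradicting inseparability.

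We may therefore assume $V\in\mathcal E$. Every crossing is a $U$-step, so $\Sigma_V(A)$ is constant. Every vertex of $\operatorname{Newt}V$ is a summand of a vertex of $\operatorname{Newt}M$, so $\operatorname{Newt}V$ is a point. Hence
$$\sum_{c:A_c=A}e^{Q_c}\Phi_c=U_AV.$$
These $\Phi_c$ are linearly independent over $\mathbb R$, since their regions have disjoint interiors. Applying an $\mathcal E$-linear functional that selects one of them shows that $V$ divides $e^{Q_c}$. So $V$ is invertible.

Since $F$ has a wall, $M$ itself is not invertible. Thus $M$ is irreducible, and part 1 follows from unique factorization in $\mathcal R$.

**Step 7: removing the sink noise.** Let two cornered units satisfy $M=e^QM'$, and let $J$ be the non-sinks of the first. Its cells can be chosen invariant along sink coordinates, so all normals in (W1) lie in $\mathbb R^J$ and words have length at most $|J|$. The convex region in the definition of cornered attains this length. Indeed, a complete flag of its faces contributes a word with coefficient $\pm1$, and the word determines the flag.

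For any word of length $|J|$ in any $\Phi_c$,
$$\Sigma_c-\sum_{a\in\omega}u_au_a^\top=\Omega:=\operatorname{diag}\big(\sigma_j^2\,1\{j\notin J\}\big).$$
Comparing longest words in $M=e^QM'$ gives $|J|=|J'|$ and $\operatorname{Hess}Q=\Omega-\Omega'$. After deleting sink noise and translating one unit, the two units therefore have the same law.

**Step 8: recovering the graph.** The two reduced units are images of standard Gaussians under piecewise affine embeddings $F_0,F_0'$ of $\mathbb R^{|J|}$ with the same closed image. The map $F_0'^{-1}\circ F_0$ is a piecewise affine homeomorphism that preserves Gaussian measure. Comparing densities shows that each piece is orthogonal. The map and its inverse are then 1-Lipschitz, so it is a single orthogonal map.

Thus one random vector $W$ solves both reduced systems. Their noises $\eta_j,\eta_j'$ are linear forms in the same Gaussian vector and vanish exactly at the respective sinks.

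We show $f_j=f_j'$ and $\eta_j=\eta_j'$ along a causal order of the second unit. Suppose this holds on the set $I$ of nodes preceding $j$. For some constants $c_i$,
$$f_j(W)-f_j'(W_I)=\eta_j'-\eta_j=\sum_{i\in J}c_i\big(W_i-f_i(W)\big).$$
The outer equality is an identity in the free variables $W_J$, because the sinks within $I$ agree.

Suppose some node outside $I$ is a parent of $j$ in the first unit or has $c_i\ne0$. Let $i$ be the last such node in a causal order of that unit. Differentiating gives $\partial_if_j=c_i$. If $i$ is a parent, this contradicts the definition of cornered. If it is not, then $c_i=0$, again a contradiction.

Hence $\eta_j'-\eta_j$ is a combination of the $\eta_i=\eta_i'$, $i\in I$. It is also uncorrelated with each of them, so it is zero. Thus $f_j=f_j'$, which proves part 2. ∎

### A.4 Proof of Proposition 3

Write the neurons as $v_h(w_h\cdot x-b_h)_+$. For almost all parameters, all weights are nonzero, the neuron hyperplanes are distinct, their normals span the non-sink coordinates, and different activation patterns give different affine maps. The regions of $F$ are then affine images of the cells of this hyperplane arrangement, and the unit is cornered.

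The wall normals of $F$ are proportional to the vectors $A^\top w_h$. Separability would split them into two nonempty, mutually orthogonal families. For fixed activation patterns, $w_h^\top AA'^\top w_{h'}$ is a polynomial in the weights. It is nonzero in the following two cases.

- The neurons $h,h'$ share an input. Setting every $v$ to zero gives $\sum_i\sigma_i^2w_{hi}w_{h'i}$.
- The neuron $h$ has input $j$, while $h'$ belongs to $f_j$, has input $i$, and is active in $A$. Take $w_h$ and $w_{h'}$ to be the $j$th and $i$th coordinate vectors, $v_{h'}=1$, and all other $v$ zero. The value is $\sigma_i^2$.

In the second case such a wall exists, because the two hyperplanes are not parallel. Since the non-sink subgraph is connected, these cases link all wall normals outside a null set. ∎

### A.5 Proof of Proposition 2

The density of $Y_{t+L}$ given $Y_t$ is a product of noise densities $g$ with shifts in $[-B,B]$. Each factor is at least $\inf_{|u|\le B}g(x-u)>0$. This is a Doeblin condition, which proves part 1.

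On $\Theta$ the bound is uniform and also holds for time-varying parameters. Hence there are $C<\infty$ and $\rho<1$ such that the joint chain of all units forgets its initial state after $r$ steps, up to $C\rho^r$ in total variation.

For part 2, start from a fixed state $r$ steps before the block and use the same standard normal variables for all parameters. The block is continuous in $\vartheta$, and its law is within $C\rho^r$ of the stationary law. Apply dominated convergence and let $r\to\infty$.

For part 3, fix $r$. For $|l/T-\tau|\le h$, the transition laws at times $l-r,\dots,l+n-1$ converge uniformly in total variation to that of $\theta(\tau)$. This follows from the Gaussian Kullback–Leibler formula and Pinsker's inequality. The bias of $\hat\chi_\tau(\xi)$ is thus $O(\rho^r)+o(1)$, uniformly in $\xi$. Covariances between its summands decay geometrically, and the normalized weights are $O(1/(Th))$, so its variance is $O(1/(Th))$. Let $r\to\infty$. ∎

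### A.6 Proof of Theorem 3

Reweight the stationary law by the normalized factor
$$\exp\Big(\lambda\sum_{t=1-L}^0\mathbf 1\cdot S_t\Big)=\prod_m\exp\big(\lambda\,\mathbf 1\cdot Y_0^{(m)}\big).$$
The reweighted law of $(S_1,\dots,S_k)$ is determined by the observed block law. Under the reweighting, the units remain independent. The noise after time $0$ keeps its law and remains independent of the past.

Each entry $Y_{0,i}$ is within $B$ of its own noise variable $\varepsilon_i$, and these noise variables are independent. Therefore
$$\frac{E\big[e^{\lambda\mathbf 1\cdot Y_0}\,1\{Y_{0,i}<R\}\big]}{Ee^{\lambda\mathbf 1\cdot Y_0}}\le\frac{e^{\lambda(R+2dLB)}}{Ee^{\lambda\varepsilon_i}}\longrightarrow0\qquad(\lambda\to\infty).$$
So the reweighted law converges in total variation to that of the aggregate with every unit started from $Y_0=\infty$.

The two restarted aggregates have the same law, so by Theorem 1 they have the same components. By Assumption 5, these correspond one-to-one to the active units of the first aggregate, and each has more than $dk/2$ nodes.

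Components within a unit have disjoint node sets. Hence each restarted unit of the second aggregate has at most one component. It either has zero centered mechanisms or has the mechanisms of that component. Since $k>L$, the equations at time $k$ display the full transition mechanism, and the conclusion follows. ∎

### A.7 Proof of Theorem 4

Let $\|\cdot\|$ be the weighted $L^2$ norm in (3). By minimality and Proposition 2,
$$\|\chi_{\hat\theta(\tau)}-\chi_{\theta(\tau)}\|\le2\|\hat\chi_\tau-\chi_{\theta(\tau)}\|\to0$$
in probability. Let $\Theta_0=\{\vartheta:\chi_\vartheta=\chi_{\theta(\tau)}\}$. By compactness and continuity, $\|\chi_\vartheta-\chi_{\theta(\tau)}\|$ is bounded away from zero outside every neighborhood of $\Theta_0$. So $\hat\theta(\tau)$ approaches $\Theta_0$ in probability.

By Theorem 3, every element of $\Theta_0$ consists, after centering, of the true active mechanisms and possibly some zero mechanisms. Centering and edge strengths are continuous on $\Theta$, which proves both claims. ∎

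## Appendix B: Limitation

These are identifiability and consistency results. We give no convergence rate, efficient algorithm for (3), or numerical study. The proofs use exact tail or piecewise affine structure, and large sums are close to Gaussian, so the required sample sizes may be very large. In particular, we do not claim that 38 graphs can be estimated from 90 observations. The units must be independent, and Theorems 3 and 4 are proved only for mechanisms with ceilings.
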